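# A short proof of the global and superlinear convergence of LeAP-SSN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main convergence results of Alphonse, Dvurechensky, Papadopoulos and Sirotenko for their semismooth Newton method LeAP-SSN in Hilbert spaces. Under a Polyak–Łojasiewicz condition, one application of the Cauchy–Schwarz inequality in $\mathbb R^2$ bounds each step length by a telescoping difference. A single summation then gives strong convergence, the linear rate, and the error bound behind superlinear convergence to possibly non-isolated minimisers. We also prove the nonconvex and convex sublinear rates. The algorithm is unchanged, no hypothesis is added, and two of the explicit bounds improve.

## 1 Introduction

The subject of this note is the problem
$$
\min_{x\in\mathcal H}\ \{F(x):=f(x)+\psi(x)\}\tag{P}
$$
on a real Hilbert space $\mathcal H$, with $f$ continuously differentiable and $\psi$ convex. For this problem, Alphonse, Dvurechensky, Papadopoulos and Sirotenko [1] introduced LeAP-SSN, a proximal Newton method whose regularisation parameter $\lambda_k$ is chosen by backtracking.

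Their main result concerns the Polyak–Łojasiewicz (PL) setting. From any starting point the iterates converge linearly to a global minimiser, which need not be isolated. The convergence is superlinear under local convexity, semismoothness and a Dennis–Moré-type condition [1, Theorems 4.3 and 6.7]. Without the PL condition they obtain sublinear rates [1, Theorems 4.1 and 4.7].

We prove these four theorems without using any result of [1]. Beyond calculus, we need only the monotonicity of convex subdifferentials and the existence and first-order characterisation of the minimiser of a proper, strongly convex, lower semicontinuous function.

### 1.1 Contributions

Write $F_k$ for the objective gap at $x_k$ and $r_k=\|x_{k+1}-x_k\|$. Let $\alpha,\beta$ be the parameters of the method and $\mu$ the PL constant. The core of the proof is a slightly sharper form of
$$
\alpha\beta\sqrt\mu\; r_{k+1}\le\sqrt{F_k}-\sqrt{F_{k+2}}.\tag{1}
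$$
This inequality telescopes as it stands, and it holds however small $\lambda_k$ becomes. Table 1 lists the simplifications.

| Task | Argument in [1] | Argument here |
|---|---|---|
| Convergence of the iterates, error bound, superlinear rate when $\lambda_k\to0$ | Lemma 3.3, the step-length recursion in Theorem 4.3, Lemma 4.4, part of Proposition 6.5 | Cauchy–Schwarz and one sum (Section 4.2) |
| Convex rate | Products of subgradient ratios, AM–GM, logarithms, two cases | One sum of reciprocals (Section 4.3) |
| Control of rejected trial points | Lemmas 2.5, 6.1 and 6.2 | One quadratic inequality (Lemma 6.1(i)) |
| $\lambda_k\to0$ | Separate acceptance and index-set analysis in Lemma 6.3 | The argument that bounds $\lambda_k$, reused (Lemma 6.1(ii)) |

*Table 1: Comparison of the two proofs.*

The shorter argument also gives a little more.

1. The constant in the linear rate for the iterates drops from $5$ to $2$ (Theorem 4.3).
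2. The exponential term disappears from the convex rate (Theorem 4.4).
3. Local convergence needs neither quadratic growth nor an isolated minimiser, and semidefinite generalised Hessians suffice (Corollary 5.1).
4. The $C^2$ results hold in every dimension (Corollary 6.3).

We do not revisit [1, Theorem 6.15], which uses partial smoothness as a separate way of checking the Dennis–Moré-type condition.

### 1.2 Related literature

**Related work on regularised Newton methods.** The closest work is [1]. From it we keep the acceptance argument for large $\lambda$, which builds on Doikov, Mishchenko and Nesterov [5], the short proofs of the nonconvex rate and of the linear decay of $F_k$, and the plan of showing $\lambda_k\to0$. The three-term identity in Theorem 6.2 is also from [1]. A similar Dennis–Moré-type condition was used by Pötzl, Schiela and Jaap [9].

The follow-up [2] studies a variant with lazy Hessian updates. It assumes a bounded sublevel set for convergence of the iterates and local strong convexity for its semismooth superlinear theorem, so it does not contain the result proved here. Lee and Wright [8] obtain superlinear convergence to degenerate solutions for a different damping rule, assuming a continuous Hessian.

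**Related work on finite length.** The standard Kurdyka–Łojasiewicz argument [3, 6], adapted in [1], uses concavity and AM–GM to bound $2r_k-r_{k-1}$ by a telescoping term. Summation leaves a step length on the right-hand side, which needs its own estimate. In [6] that estimate requires the sufficient decrease coefficient to stay away from zero. Inequality (1) leaves no such term, and we have not found it in the literature. The induction in Section 5 is the usual capture argument of [3, 6].

**Related work on proximal steps.** Recursions for reciprocal objective gaps are classical; see Güler [7] for the proximal point method. Lemma 6.1(i) is the familiar monotonicity of a proximal step in its parameter, as in [4, Chapter 10]. We prove what we use of both.

### 1.3 Organisation of the paper

Sections 2 and 3 describe the setting and the algorithm. Section 4 proves the global rates, Section 5 localises them, and Section 6 proves superlinear convergence. The global results do not depend on Section 5.

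## 2 Technical preliminaries

We identify $\mathcal H^*$ with $\mathcal H$ through the Riesz isometry and write $B_R(x)$ for a closed ball. As in [1], $\partial F(x)=f'(x)+\partial\psi(x)$.

For nonnegative sequences, $a_k=o(b_k)$ means that $a_k\le\varepsilon_kb_k$ for all large $k$, where $\varepsilon_k\to0$. We say that $a_k\to0$ *superlinearly* if $a_{k+1}=o(a_k)$. This includes finite termination.

If $v\in\partial F(x)$ and $F$ is convex on the segment $[x,z]$, then
$$
F(z)-F(x)\ge\liminf_{t\downarrow0}\frac{F(x+t(z-x))-F(x)}{t}\ge\langle v,z-x\rangle.\tag{2}
$$

### 2.1 Main assumptions

The first assumption is in force throughout.

**Assumption 1.** The function $f:\mathcal H\to\mathbb R$ is continuously Fréchet differentiable, $\psi$ is proper, convex and lower semicontinuous, and $F^*:=\inf F>-\infty$. At every $x$ a bounded self-adjoint operator $H(x)$ is given.

One may also let $f$ take the value $+\infty$. The proofs in [1] then use that $F$ is lower semicontinuous and that the segments from iterates to trial points lie in $\operatorname{dom}f$. With the same proviso, our proofs are unchanged.

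Denote the linearisation error by
$$
E(x,y):=f'(y)-f'(x)-H(x)(y-x).
$$
The derivative $f'$ is *semismooth at $x^*$* with respect to $H$ if $\|E(z,x^*)\|=o(\|z-x^*\|)$ as $z\to x^*$.

**Assumption 2.** There is $L\ge0$ such that $\|E(x,y)\|\le L\|y-x\|$ for all $x,y$.

Some results also use the PL condition with a constant $\mu>0$:
$$
2\mu\,(F(x)-F^*)\le\|v\|^2\qquad\text{for all }x\in\operatorname{dom}F,\ v\in\partial F(x).\tag{PL}
$$

### 2.2 Regularised Newton step

For $x\in\operatorname{dom}F$ and $\lambda>0$, define
$$
\begin{aligned}
\widetilde F(x+d;x,\lambda)&:=f(x)+\langle f'(x),d\rangle+\tfrac12\langle H(x)d,d\rangle+\tfrac\lambda2\|d\|^2+\psi(x+d),\\
A_x(d)&:=f'(x)+H(x)d+\partial\psi(x+d).
\end{aligned}
$$
A *trial point* $x_+(\lambda,x)$ is a point $y=x+d$ such that
$$
-\lambda d\in A_x(d)\qquad\text{and}\qquad\widetilde F(y;x,\lambda)\le F(x).\tag{3}
$$
The inclusion supplies the subgradient
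$$
F'(y):=E(x,y)-\lambda d\in\partial F(y).\tag{4}
$$

**Assumption 3.** A trial point can be computed for every $x\in\operatorname{dom}F$ and every positive $\lambda\ge L$.

If $H(x)\succeq0$, then $A_x$ is monotone and the model is strongly convex. In that case there is exactly one trial point for each $\lambda>0$, the minimiser of the model. As in [1], the method is understood to find it.

## 3 The algorithm

**Algorithm 1 (LeAP-SSN [1]).** Choose $m>1$, $\alpha\in(0,\frac12]$, $\beta\in(0,\frac{m-1}{2m}]$, $\Lambda_0>0$, $x_0\in\operatorname{dom}F$ and $F'(x_0)\in\partial F(x_0)$. Put $\lambda_{-1}:=2\Lambda_0$. For $k=0,1,\dots$:

1. For $j=0,1,\dots$, set $\lambda=2^{j-1}\lambda_{k-1}$ and attempt to compute $y=x_+(\lambda,x_k)$. The attempt succeeds if $y$ is found and
$$
\langle F'(y),x_k-y\rangle\ge\frac\alpha\lambda\|F'(y)\|^2,\qquad F(x_k)-F(y)\ge\beta\lambda\|y-x_k\|^2.\tag{5}
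$$
2. At the first success, set $j_k=j$, $\lambda_k=\lambda$, $x_{k+1}=y$ and $F'(x_{k+1})=F'(y)$.

By construction,
$$
\lambda_k\ge\lambda_{k-1}/2,\quad\text{with equality unless an attempt with }\lambda=\lambda_k/2\text{ failed at iteration }k.\tag{6}
$$

**Lemma 3.1 (Acceptance).** *A trial point $y=x_k+d$ with parameter $\lambda$ satisfies (5) in each of the following cases:*

*(a) Assumption 2 holds and $\lambda\ge mL$;*

*(b) $F$ is convex on $[x_k,y]$ and $\|E(x_k,y)\|\le\frac\lambda2\|d\|$.*

*Proof.* In both cases (4) gives $\|F'(y)+\lambda d\|\le\lambda\|d\|$. Squaring yields $\|F'(y)\|^2\le2\lambda\langle F'(y),-d\rangle$. This implies the first test, since $\alpha\le\frac12$.

For the second test in case (a), we use (3):
$$
F(y)-F(x_k)\le F(y)-\widetilde F(y;x_k,\lambda)=\int_0^1\langle E(x_k,x_k+td),d\rangle\,dt-\frac\lambda2\|d\|^2\le\frac{L-\lambda}2\|d\|^2\le-\beta\lambda\|d\|^2.
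$$
In case (b), (2) and (4) give $F(x_k)-F(y)\ge\langle F'(y),-d\rangle\ge\frac\lambda2\|d\|^2$, and $\beta<\frac12$. ∎

**Lemma 3.2 (Backtracking).** *Under Assumptions 2 and 3, the iterates are well defined and, for all $k\ge0$,*
$$
\lambda_k\le\bar\lambda:=\max\{2mL,\Lambda_0\},\qquad\sum_{i=0}^kj_i\le k+1+\log_2\max\{1/2,\,mL/\Lambda_0\}.
$$

*Proof.* Every attempt with $\lambda\ge mL$ succeeds by Lemma 3.1(a). So the inner loop ends, and (6) gives $\lambda_k\le\max\{\lambda_{k-1}/2,\,2mL\}$. The first bound follows by induction. For the second, sum $j_i=1+\log_2(\lambda_i/\lambda_{i-1})$. ∎

**Remark.** The sum $\sum_{i\le k}j_i$ is the quantity bounded as the "number of Newton steps" in [1, Theorems 4.1, 4.3 and 4.7]. It counts the failed attempts. Counting the successful ones as well adds $k+1$.

### 3.1 Useful notation and inequalities

Set
$$
F_k:=F(x_k)-F^*,\qquad r_k:=\|x_{k+1}-x_k\|,\qquad g_k:=\|F'(x_k)\|,\qquad\sigma_k:=\sum_{i=0}^{k-1}\frac1{\lambda_i}.
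$$
Lemma 3.2 gives $\sigma_k\ge k/\bar\lambda$. If $\lambda_k\to0$, then $\sigma_k/k\to\infty$. The tests (5) imply
$$
\alpha g_{k+1}\le\lambda_kr_k,\tag{7}
$$
$$
F_k-F_{k+1}\ge\beta\lambda_kr_k^2\ge\alpha^2\beta\,g_{k+1}^2/\lambda_k.\tag{8}
$$
In particular, all iterates lie in $\mathcal F_0:=\{x:F(x)\le F(x_0)\}$.

## 4 Global convergence rates

Assumptions 2 and 3 hold throughout this section.

### 4.1 Rate for the subgradients

**Theorem 4.1 (Nonconvex case).** *We have $g_k\to0$ and, for $k\ge1$,*
$$
\min_{1\le i\le k}g_i^2\le\frac{F_0}{\alpha^2\beta\,\sigma_k}\le\frac{\bar\lambda F_0}{\alpha^2\beta\,k}.
$$
*If $\lambda_k\to0$, then $\min_{1\le i\le k}g_i=o(1/\sqrt k)$.*

*Proof.* Summing (8) gives $\sum_{i\ge0}g_{i+1}^2/\lambda_i\le F_0/(\alpha^2\beta)$. The claims follow from $\lambda_i\le\bar\lambda$ and the two properties of $\sigma_k$ noted above. ∎

### 4.2 Linear rate under the PL condition

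Put
$$
c:=2\alpha^2\beta\mu,\qquad\kappa:=\alpha\beta\sqrt\mu,\qquad T_k:=\Big(1+\frac c{\lambda_k}\Big)F_{k+1}.
$$
The next lemma is the sharper form of (1).

**Lemma 4.2 (Telescoping bound).** *Under (PL), for all $k\ge0$,*
$$
F_{k+1}\le T_k\le F_k,\qquad T_k\le\Big(1+\frac{\lambda_k}c\Big)\beta\lambda_kr_k^2,\tag{9}
$$
$$
\kappa\,r_{k+1}\le\sqrt{T_k}-\sqrt{F_{k+2}}.\tag{10}
$$

*Proof.* By (PL) at $x_{k+1}$ and (8),
$$
\frac c{\lambda_k}F_{k+1}\le\frac{\alpha^2\beta}{\lambda_k}g_{k+1}^2\le\beta\lambda_kr_k^2\le F_k-F_{k+1},
$$
which gives (9). By Cauchy–Schwarz in $\mathbb R^2$,
$$
\big(\sqrt{F_{k+2}}+\kappa r_{k+1}\big)^2\le\Big(1+\frac{\kappa^2}{\beta\lambda_{k+1}}\Big)\big(F_{k+2}+\beta\lambda_{k+1}r_{k+1}^2\big).
$$
The first factor is at most $1+c/\lambda_k$, because $\lambda_{k+1}\ge\lambda_k/2$ and $2\kappa^2=\beta c$. The second is at most $F_{k+1}$ by (8). Hence the product is at most $T_k$. ∎

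**Theorem 4.3 (PL case).** *Let (PL) hold and put*
$$
q:=\frac{\bar\lambda}{\bar\lambda+c}\le\exp\Big(-\frac c{c+\bar\lambda}\Big),\qquad C:=\frac2\kappa\sqrt{\beta\,(1+\bar\lambda/c)}.
$$
*Then $x_k$ converges strongly to a global minimiser $x^*$ and, for all $k\ge0$,*
$$
F_k\le q^kF_0,\qquad\|x_{k+1}-x^*\|\le\frac{2\sqrt{F_0}}{\alpha\beta\sqrt\mu}\,q^{k/2},\tag{11}
$$
$$
\|x_{k+1}-x^*\|\le C\sqrt{\lambda_k}\;r_k.\tag{12}
$$
*If $\lambda_k\to0$, then $F_k$, $g_k$ and $\|x_k-x^*\|$ tend to zero superlinearly.*

*Proof.* The inequality $T_k\le F_k$ gives $F_{k+1}\le qF_k$. By (9) and (10), the sequence $(T_i)$ is nonincreasing and $\kappa r_{i+1}\le\sqrt{T_i}-\sqrt{T_{i+2}}$. Summing over $i\ge k$,
$$
\kappa\sum_{i>k}r_i\le\sqrt{T_k}+\sqrt{T_{k+1}}\le2\sqrt{T_k}.
$$
So $(x_k)$ is Cauchy, and its limit $x^*$ is a global minimiser by lower semicontinuity. Moreover $\|x_{k+1}-x^*\|\le2\sqrt{T_k}/\kappa$. The two upper bounds for $T_k$ in (9) turn this into (11) and (12).

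Now let $\lambda_k\to0$. By (9), $F_{k+1}\le(\lambda_k/c)F_k$. By (8) and (PL),
$$
g_{k+1}^2\le\frac{\lambda_kF_k}{\alpha^2\beta}\le\frac{\lambda_k}c\,g_k^2.
$$
Finally, insert $r_k\le\|x_k-x^*\|+\|x_{k+1}-x^*\|$ into (12). Once $C\sqrt{\lambda_k}\le\frac12$, this gives $\|x_{k+1}-x^*\|\le2C\sqrt{\lambda_k}\,\|x_k-x^*\|$. ∎

The bounds (11) imply those of [1, Theorem 4.3], where the estimate for the iterates has the constant $5$ and lags by one further iteration.

### 4.3 Rate for the objective under convexity

**Theorem 4.4 (Convex case).** *Let $F$ be convex on $\mathcal F_0$ and let $D_0:=\operatorname{diam}\mathcal F_0<\infty$. Then, for $k\ge1$,*
$$
F_k\le\frac{2D_0^2}{\alpha\,\sigma_k}\le\frac{2D_0^2\,\bar\lambda}{\alpha\,k}.
$$
*In particular, $F_k=o(1/k)$ if $\lambda_k\to0$.*

*Proof.* We may assume $F_k>0$, so that $F_0,\dots,F_k$ and $D_0$ are positive. For $0\le i<k$ put $a_i:=\lambda_iD_0^2/\alpha$. Apply (2) at $x_{i+1}$ and take the infimum over $z\in\mathcal F_0$. With (7) and $r_i\le D_0$, this gives
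$$
F_{i+1}\le D_0\,g_{i+1}\le a_i.
$$
By (2) and the first test in (5), $F_i-F_{i+1}\ge\alpha g_{i+1}^2/\lambda_i\ge F_{i+1}^2/a_i$. Therefore
$$
\frac1{F_{i+1}}-\frac1{F_i}\ge\frac1{F_{i+1}}-\frac1{F_{i+1}+F_{i+1}^2/a_i}=\frac1{a_i+F_{i+1}}\ge\frac1{2a_i}.
$$
Sum over $i=0,\dots,k-1$. ∎

This is the bound of [1, Theorem 4.7] without its additional term $g_0D_0e^{-k/4}$.

## 5 Local linear convergence

Lemma 4.2 also keeps the iterates near their starting point, so the global theorem localises.

**Corollary 5.1 (Local convergence).** *Let $\bar x\in\operatorname{dom}F$ minimise $F$ over $B:=B_R(\bar x)$, where $R>0$, and replace $F^*$ by $F(\bar x)$ everywhere. Suppose that Assumption 2, (PL) and $H\succeq0$ hold on $B$. Then there is $\Delta>0$ such that, if $\|x_0-\bar x\|\le R/2$ and $g_0\le\Delta$, the iterates are well defined and stay in $B$. The conclusions of Theorem 4.3 then hold, with $x^*$ a minimiser of $F$ over $B$.*

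*Proof.* Put $\ell:=\Delta/\Lambda_0+2\Delta/(\kappa\sqrt{2\mu})$ and choose $\Delta$ so that $(1+2/\alpha)\ell\le R/4$. Suppose that $x_0,\dots,x_k$ are defined and lie in $B$.

Since $F'(x_k)\in A_{x_k}(0)$, monotonicity and (3) give $\|d\|\le g_k/\lambda$ for every trial step $d$ of iteration $k$. This is at most $\Delta/\Lambda_0$ if $k=0$. It is at most $2r_{k-1}/\alpha$ if $k\ge1$, by (6) and (7).

The proof of Lemma 4.2 applies at the indices $0,\dots,k-2$. Summing (1) over them and using $F_0\le\Delta^2/(2\mu)$ gives $r_0+\dots+r_{k-1}\le\ell$. So every trial point of iteration $k$ is within $(1+2/\alpha)\ell$ of $x_0$, and hence in $B$. Lemma 3.1(a) applies to these points, so $x_{k+1}\in B$ is defined.

By induction all trial points lie in $B$. The proofs of Lemma 3.2 and Theorem 4.3 therefore use their hypotheses only in $B$. ∎

The hypotheses of [1, Theorem 5.1] also include $\frac\mu2\|x-\bar x\|^2\le F(x)-F(\bar x)$ on $B$. This forces $x^*=\bar x$, and with (PL) it gives $\|x_0-\bar x\|\le g_0/\mu$ for $x_0\in B$. That theorem thus follows on taking $\Delta\le\mu R/2$.

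## 6 Superlinear convergence under higher regularity

By Theorem 4.3, it remains to show that $\lambda_k\to0$. Whenever $H(x_k)\succeq0$, put
$$
y_k:=x_+(\lambda_k/2,x_k),\qquad\rho_k:=\|y_k-x_k\|.
$$
The two alternative hypotheses of [1, Theorem 6.7] are
$$
\|E(x_k,y_k)\|=o(\rho_k)\tag{U}
$$
and the Dennis–Moré-type condition
$$
\|(H(y_k)-H(x_k))(y_k-x^*)\|=o(\rho_k).\tag{DM}
$$

### 6.1 Technical preliminaries

**Lemma 6.1.** *Suppose that $x_k\to x^*$ and that $H(x_k)\succeq0$ for all large $k$.*

*(i) For all large $k$ we have $r_k\le\rho_k\le2r_k$. In particular, $y_k\to x^*$.*

*(ii) If $F$ is convex near $x^*$ and (U) holds, then $\lambda_k\to0$.*

*Proof.* (i) Let $d=x_{k+1}-x_k$ and $h=y_k-x_k$. By (3), $-\lambda_kd\in A_{x_k}(d)$ and $-\frac{\lambda_k}2h\in A_{x_k}(h)$. Monotonicity gives
$$
0\ge\langle2d-h,\,d-h\rangle\ge2r_k^2-3r_k\rho_k+\rho_k^2=(\rho_k-r_k)(\rho_k-2r_k).
$$

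(ii) For large $k$ we have $\|E(x_k,y_k)\|\le\varepsilon_k\rho_k$ with $\varepsilon_k\to0$, and $F$ is convex on $[x_k,y_k]$ by (i). By Lemma 3.1(b), an attempt with $\lambda=\lambda_k/2$ cannot fail if $\lambda_k\ge4\varepsilon_k$. Hence (6) gives
$$
\lambda_k\le\max\{\lambda_{k-1}/2,\ 4\varepsilon_k\}.
$$
Given $\delta>0$, choose $K$ so that this inequality and $4\varepsilon_k\le\delta$ hold for $k>K$. By induction, $\lambda_k\le\max\{2^{K-k}\lambda_K,\delta\}$ for $k\ge K$. Thus $\lambda_k\to0$. ∎

### 6.2 Superlinear convergence under semismoothness

**Theorem 6.2 (Global superlinear convergence).** *Let Assumptions 2 and 3 and (PL) hold, and let the global minimiser $x^*$ be the limit given by Theorem 4.3. Suppose that $F$ is convex near $x^*$, that $f'$ is semismooth at $x^*$, and that $H(x_k)\succeq0$ for all large $k$. If (DM) or (U) holds, then $\lambda_k\to0$, and each of*
$$
\|x_k-x^*\|,\qquad F(x_k)-F^*,\qquad\|F'(x_k)\|
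$$
*tends to zero superlinearly.*

*Proof.* By Lemma 6.1(ii) and Theorem 4.3, it suffices to derive (U) from (DM). From (12) and Lemma 6.1(i),
$$
\|x_k-x^*\|\le\big(1+C\sqrt{\bar\lambda}\big)\rho_k,\qquad\|y_k-x^*\|\le\big(2+C\sqrt{\bar\lambda}\big)\rho_k
$$
for large $k$. The definition of $E$ gives
$$
E(x_k,y_k)=E(x_k,x^*)-E(y_k,x^*)+(H(y_k)-H(x_k))(y_k-x^*).
$$
Since $x_k,y_k\to x^*$, semismoothness and the two bounds above show that the first two terms have norm $o(\rho_k)$. So does the third, by (DM). ∎

This is [1, Theorem 6.7]. With Corollary 5.1 in place of Theorem 4.3, the same proof gives the local version [1, Theorem 6.9].

### 6.3 The $C^2$ setting

**Corollary 6.3.** *Suppose that $x_k\to x^*$, that $f$ is convex and $C^2$ near $x^*$, and that $H=f''$ there. Then $\lambda_k\to0$.*

*Proof.* Near $x^*$, $F$ is convex and $H\succeq0$, so $y_k\to x^*$ by Lemma 6.1(i). Continuity of $f''$ at $x^*$ gives
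$$
\|E(x_k,y_k)\|\le\rho_k\sup_{z\in[x_k,y_k]}\|f''(z)-f''(x_k)\|=o(\rho_k).
$$
Apply Lemma 6.1(ii). ∎

Combined with Sections 4 and 5, this yields [1, Theorem 6.4] without the restriction $\dim\mathcal H<\infty$, as well as [1, Corollary 6.8].

## Conclusion

The PL theory of LeAP-SSN follows from the telescoping bound (10). Its sum bounds the distance to the limit by a multiple of $\sqrt{T_k}$. Comparing $T_k$ with the objective gap gives the linear rate, and comparing it with the step length gives the error bound (12). That error bound both turns the Dennis–Moré-type condition into $\lambda_k\to0$ and turns $\lambda_k\to0$ into superlinear convergence of the iterates.
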